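\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Irregular Sampling of the X-Ray Transform by Sparse Sensor Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many sensors are needed on the boundary of a smooth convex body in $\R^d$ to reconstruct a function stably from its integrals over all chords between sensors. For functions of essential bandwidth $R$ supported in a fixed compact region inside the body, the least number has order $R^{d/2}$, whereas a boundary grid at the Nyquist rate has order $R^{d-1}$ points. In the plane we find the sharp density for arbitrary uniformly discrete positions: more than one sensor per wavelength gives stability on every such region, and at least one is necessary for this. For sensors on two parallel lines and functions bandlimited along these lines, the same threshold governs stable and exact reconstruction.
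\end{abstract}

\section{Introduction}
In many tomographic devices, the measured lines cannot be chosen one by one. Sensors, that is, sources or detectors, are placed around the object, and each pair of them yields the integral along the connecting line. The question of resolution then takes the following form: how many sensors are needed to resolve all frequencies up to $R$, and how regularly must they be placed?

Wiese and Demaret~\cite{WD} brought the density theorems of irregular sampling to tomography. They obtained sufficient conditions on product grids by confining the angular dependence to a finite-dimensional space, which turns the space of sinograms into a tensor product. For sensors on the boundary of a body in $\R^d$, a tensor product argument asks for the Nyquist rate at each end of the line, hence for order $R^{d-1}$ sensors. Counting asks for less. An image has order $R^d$ degrees of freedom and $N$ sensors give order $N^2$ lines, so $R^{d/2}$ sensors might be enough.

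We show that they are. Consider a smooth convex body and functions of essential bandwidth $R$ supported in a fixed compact subset with nonempty interior. In every dimension $d\geq2$, the least number of sensors for stable reconstruction has order $R^{d/2}$, without a logarithmic factor (Theorem~\ref{thm:main}). Stability means that data errors are amplified by $O(R^{1/2})$, as they are for complete data. In three dimensions, the number of sensors thus drops from $R^2$ to $R^{3/2}$.

In the plane the two orders agree, and we find the sharp constant for all uniformly discrete sensor sets. Stability on every compact subset holds above a density of one sensor per wavelength $2\pi/R$ and fails below it (Theorem~\ref{thm:plane}). This is half the Nyquist rate. For two parallel lines of sensors there is a version without error terms, which includes a uniqueness criterion in terms of Beurling--Malliavin densities (Theorem~\ref{thm:strip}).

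Section~\ref{sec:motivation} discusses earlier work, and Section~\ref{sec:review} collects the sampling results that we use. In Section~\ref{sec:xray} we define stability and describe the data of bandlimited functions. The planar theorems are proved in Section~\ref{sec:plane}, and the theorem in higher dimensions in Section~\ref{sec:space}.

\section{Motivation and Related Work}\label{sec:motivation}
Efficient scanning schemes exploit the shape of the spectrum of a sinogram, which in the plane is essentially a bow tie. Packing its translates leads to the interlaced lattice~\cite{Rattey,Natterer86} and to its counterparts for fan beams~\cite{Natterer93,Faridani} and helical scans~\cite{Bendory}. Stefanov~\cite{Stefanov} and Monard and Stefanov~\cite{Monard} extended this analysis to Fourier integral operators and curved geometries, and \cite{Stefanov} contains a lower bound of Landau type on the number of samples. The sharp sufficient conditions in these works rely on sampling sets that are periodic, at least locally. Irregular measurements are treated in~\cite{Grinberg,Assylbekov} under the assumption of a sufficiently fine mesh.

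For polynomials in the plane, the chords between $n+2$ points of a circle determine every polynomial of degree $n$. This is due to Marr~\cite{Marr} for equispaced points and to Hakopian~\cite{Hakopian} in general. Convergence of the interpolants has been proved for special nodes; see~\cite{Phung}. Our planar threshold corresponds to this count.

In higher dimensions, order $R^d$ lines can be obtained from a source curve and a dense detector~\cite{Tuy}, which takes order $R^{d-1}$ sensor positions. They can also be selected by sparsifying a frame~\cite{BSS}, which gives no control over their endpoints. With $R^{d/2}$ sensors, a fixed proportion of all pairs has to carry independent information. We know of no earlier stability theorem with $o(R^{d-1})$ sensors.

Our construction uses two known ideas. Pairing a coarse, wide array with a fine, narrow one is the principle of nested antenna arrays~\cite{Pal}. Matrix concentration is a standard tool for random sampling of bandlimited functions~\cite{Bass}. The second idea alone loses a logarithm, and the first one removes it.

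\section{Review of Sampling Theory}\label{sec:review}
We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and $\|\cdot\|$ is the $L^2$-norm. For a bounded set $S$, the Paley--Wiener space $\PW(S)$ consists of the $L^2$-functions with spectrum in $S$. A set $\Lambda$ is \textit{uniformly discrete} if the distances between its points are bounded below by a \textit{separation} $s>0$. Restriction to $\Lambda$ then maps $\PW(S)$ to $l^2(\Lambda)$, with a bound that depends only on $S$ and $s$. If this map is injective, $\Lambda$ is a \textit{set of uniqueness}. If $\|g\|\leq C\|g\|_{l^2(\Lambda)}$ on $\PW(S)$, it is a \textit{set of sampling} with constant $C$. For an interval $S$, only its length matters.

\begin{definition}[Densities]
Let $\Lambda\subset\R$ be uniformly discrete. Its lower density is
\[
D^-(\Lambda)=\liminf_{T\to\infty}\,\inf_x\frac{|\Lambda\cap[x,x+T]|}{T}.
\]
Call a set $c$-regular if its signed counting function $N$ satisfies $\int|N(t)-ct|(1+t^2)^{-1}dt<\infty$. The exterior Beurling--Malliavin density $D_{bm}(\Lambda)$ is the infimum of all $c$ for which $\Lambda$ has a $c$-regular superset. The interior density $D_{int}(\Lambda)$ is the supremum of all $c$ for which it has a $c$-regular subset.
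\end{definition}

The lower density equals the frame density of~\cite{Jaffard,WD}.

\begin{thm}[Density theorems]\label{thm:density}
Let $\Lambda\subset\R$ have separation $s$, let $I$ be an interval, and put $c_I=|I|/2\pi$.
\begin{enumerate}[(i)]
\item $\Lambda$ is a set of uniqueness for $\PW(I)$ if $D_{bm}(\Lambda)>c_I$, and is not if $D_{bm}(\Lambda)<c_I$.
\item If $D_{int}(\Lambda)>c_I$, then $\Lambda$ carries a nonzero finite complex measure whose Fourier transform vanishes on an interval longer than $I$.
\item If $c>c_I$ and every closed interval of length $T$ contains at least $cT$ points of $\Lambda$, then $\Lambda$ is a set of sampling for $\PW(I)$, with a constant depending only on $|I|,s,c,T$.
\item If $c<c_I$ and $\Lambda$ is a set of sampling for $\PW(I)$ with constant $C$, then every interval of length $T\geq T_0(|I|,s,c,C)$ contains at least $cT$ points of $\Lambda$.
\end{enumerate}
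\end{thm}

Part (i) is from~\cite{BM}, part (ii) from~\cite{MP}, and part (iv) from~\cite{Landau}. Part (iii) is Beurling's theorem in the uniform version of~\cite[Thm.~3.1]{Romero}. We also need one result on random sampling.

\begin{thm}[Matrix Chernoff bound]\label{thm:chernoff}
Let $q_1,\dots,q_N$ be independent, identically distributed Hermitian forms on an $n$-dimensional Hilbert space, with $0\leq q_i(F)\leq L\|F\|^2$. Let $\tau>0$. With probability at least $1-ne^{-N\tau/(16L)}$,
\[
\frac1N\sum_i q_i(F)\geq\frac12\,\mathbb{E}q_1(F)-\tau\|F\|^2\quad\text{for all }F.
\]
\end{thm}

This is trivial for $\tau>L$. Otherwise it is \cite[Thm.~1.1]{Tropp}, applied to the forms $q_i+\tau\|\cdot\|^2$ in the inner product given by their mean.

\section{X-Ray Transform of Bandlimited Functions}\label{sec:xray}
The measurement associated with two sensors $a,b$ is
\[
Xf(a,b)=\int_0^1 f\big((1-t)a+tb\big)\,dt.
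\]

We begin with the strip $\R\times[0,1]$, where the data are exactly bandlimited. Write $Xf(u,v)$ for the value at $a=(u,0)$, $b=(v,1)$; up to a linear substitution, these are the linogram coordinates of~\cite{Edholm}. Let $\tilde f(\xi,t)$ be the Fourier transform of $f(x,t)$ in $x$. We denote by $\HH_R$ the space of functions with $\tilde f=0$ for $|\xi|>R$ and
\[
\|f\|_{\HH}^2=\iint|\xi|^{-1}|\tilde f(\xi,t)|^2\,d\xi\,dt<\infty.
\]
On bandpass functions, for which $\tilde f$ also vanishes for $|\xi|<r$, this norm is equivalent to the $L^2$-norm. The substitution $(p,q)=((1-t)\xi,t\xi)$ has Jacobian $|\xi|$ and maps $\{0<|\xi|\leq R\}\times(0,1)$ onto the bow tie
\[
B_R=\{(p,q):pq>0,\ |p+q|\leq R\}.
\]
Fourier inversion in $x$ gives
\begin{equation}\label{eq:slice}
\widehat{Xf}\big((1-t)\xi,t\xi\big)=2\pi|\xi|^{-1}\tilde f(\xi,t),
\end{equation}
and Plancherel's theorem yields:

\begin{thm}[Range on a strip]\label{thm:range}
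The operator $X$ is unitary from $\HH_R$ onto $\PW(B_R)$.
\end{thm}

From now on, $\Omega\subset\R^d$, $d\geq2$, is a bounded convex open set with $C^\infty$ boundary, $\sigma$ is the normalized surface measure on $\partial\Omega$, and $K\subset\Omega$ is compact. A nonzero function supported in $K$ cannot be bandlimited. As in~\cite{Natterer86}, we measure its content above the frequency $R$ by $\varepsilon_R(f)$, and for a finite set $A\subset\partial\Omega$ we use the root mean square of the data:
\[
\varepsilon_R(f)=\int_{|\xi|>R}|\hat f|\,d\xi,\qquad
\|g\|_A^2=\frac1{|A|^2}\sum_{a,b\in A}|g(a,b)|^2.
\]

\begin{definition}[Stability]
A family of finite sets $A_R\subset\partial\Omega$ is stable on $K$ if there is a constant $C$ such that
\begin{equation}\label{eq:stable}
\|f\|\leq CR^{1/2}\big(\|Xf\|_{A_R}+\varepsilon_R(f)\big)
\end{equation}
for all large $R$ and all smooth $f$ supported in $K$.
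\end{definition}

The factor $R^{1/2}$ is present already for complete data. To see this, let $Pf(\ell)$ be the integral of $f$ over the oriented line $\ell$, so that $Pf=|a-b|Xf$ for $f$ supported in $\Omega$. Let $d\ell$ be the invariant measure on lines. For a bounded weight $m$ on lines, write $m(x,\theta)$ for its value on the line through $x$ with direction $\theta$, and put
\begin{align*}
\bar m(x,\xi)&=2\pi\int_{S^{d-1}\cap\xi^\perp}m(x,\theta)\,d\theta,\\
\Op(s)g(x)&=(2\pi)^{-d}\int e^{ix\cdot\xi}s(x,\xi)\hat g(\xi)\,d\xi.
\end{align*}
By the Fourier slice theorem, the integral of a Schwartz function $G$ over that line is $(2\pi)^{1-d}\int_{\theta^\perp}e^{ix\cdot\xi}\hat G(\xi)d\xi$. Exchanging the integrations over $\theta$ and $\xi$ produces a factor $|\xi|^{-1}$. This gives the standard identity
\begin{equation}\label{eq:back}
\int m\,PG\,\overline{PH}\,d\ell=\big\langle\Op(\bar m)|D|^{-1}G,H\big\rangle,
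\end{equation}
where $H\in C_c^\infty$ and $|D|$ is the Fourier multiplier $|\xi|$. A line that meets $\Omega$ crosses $\partial\Omega$ transversally. Its endpoints are therefore smooth coordinates, in which $d\ell$ has a smooth positive density. Taking $m=1$, we find for $f$ supported in a fixed compact subset of $\Omega$ that
\begin{equation}\label{eq:complete}
\|Xf\|_{L^2(\sigma\otimes\sigma)}^2\asymp\|f\|_*^2:=\int|\xi|^{-1}|\hat f(\xi)|^2d\xi.
\end{equation}

Next we count dimensions. Suppose that $K$ has interior points, and let $\varphi$ be smooth, supported in $K$, and equal to one on a cube of side $l$. The functions $\varphi(x)e^{ik\cdot x}$ with $k\in(2\pi/l)\Z^d$ and $|k|\leq R/2$ are orthogonal on this cube. They span a space of dimension at least $cR^d$, on which $\varepsilon_R(f)=O(R^{-\infty})\|f\|$. Here $O(R^{-\infty})$ means $O(R^{-n})$ for every $n$. If $|A_R|^2<cR^d$, some nonzero $f$ in this space has vanishing data, which contradicts~\eqref{eq:stable} for large $R$. Hence:

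\begin{proposition}[Counting bound]\label{prop:count}
If $K$ has interior points and $(A_R)$ is stable on $K$, then $|A_R|\geq cR^{d/2}$ for large $R$, with $c=c(K)>0$.
\end{proposition}

To prove stability, we replace $f$ by a bandlimited function. Fix $1<\kappa\leq2$ and two smooth cutoffs with values in $[0,1]$. The first, $\psi\in C_c^\infty(\Omega)$, equals one near $K$. The second, $\zeta$, equals one for $|\xi|\leq1$ and has compact support in $|\xi|<\kappa$. For $f$ supported in $K$ we put
\[
F=\zeta(D/R)f.
\]
Then $|f-\psi F|\leq\varepsilon_R(f)\psi$ pointwise. Thus \eqref{eq:stable} follows from
\begin{equation}\label{eq:goal}
\|F\|\leq CR^{1/2}\|X(\psi F)\|_{A_R}+O(R^{-\infty})\|f\|.
\end{equation}

We call terms of size $O(R^{-\infty})\|f\|$, or $O(R^{-\infty})\|f\|^2$ in quadratic expressions, \textit{negligible}. A \textit{filtered version} of $f$ is a function $\tau_R(D)f$, where $\tau_R$ is supported in $|\xi|\leq2R$ and $|\partial^\alpha\tau_R|\leq C_\alpha R^{1-3|\alpha|/4}$ for all $\alpha$. The function $F$ is an example. The convolution kernel $k_R$ of $\tau_R(D)$ satisfies
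\[
|x^\alpha\partial^\beta k_R(x)|\leq C_{\alpha\beta}R^{d+1+|\beta|-3|\alpha|/4}.
\]
Hence a filtered version is negligible in every Schwartz seminorm outside any fixed neighborhood of $K$. In particular, multiplying it by $\psi$ changes it only negligibly.

In the plane, the data of $\psi F$ again have their spectrum in a bow tie, whatever the shape of $\Omega$. Let $\gamma$ be the periodic arclength parametrization of $\partial\Omega$, and put
\[
\Sigma_{\kappa,\delta}=B_\kappa\cup[-\delta,\delta]^2.
\]

\begin{proposition}[Spectrum of planar data]\label{prop:spectrum}
Let $d=2$, $\delta>0$ and $\chi\in C_c^\infty(\R^2)$, and let
\[
g(u,v)=\chi(u,v)\,X(\psi F)\big(\gamma(u),\gamma(-v)\big).
\]
The part of $g$ with spectrum outside $R\Sigma_{\kappa,\delta}$ is negligible in every Sobolev norm.
\end{proposition}

\begin{proof}
Put $x=(1-t)\gamma(u)+t\gamma(-v)$. Up to a constant factor,
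\[
\hat g(p,q)=\int\hat F(\xi)\iiint\chi\,\psi(x)\,e^{i\varphi}\,du\,dv\,dt\,d\xi,
\]
where $\varphi=\xi\cdot x-pu-qv$ and $|\xi|\leq\kappa'R$ for some $\kappa'<\kappa$. The amplitude has compact support in $\R^2\times(0,1)$. At a critical point of $\varphi$ in this support, $\xi$ is orthogonal to the chord and
\[
p=(1-t)\,\xi\cdot\gamma'(u),\qquad q=-t\,\xi\cdot\gamma'(-v).
\]
The boundary crosses the chord transversally, and in opposite directions at its two ends. So either $\xi=0$ and $p=q=0$, or $pq>0$ and $|p+q|\leq|\xi|$. In both cases $(p,q)/R$ is an interior point of $\Sigma_{\kappa,\delta}$.

By homogeneity and compactness, $|\nabla\varphi|\geq c(R+|p|+|q|)$ for $(p,q)\notin R\Sigma_{\kappa,\delta}$. All derivatives of $\varphi$ are $O(R+|p|+|q|)$. Integration by parts bounds the inner integral by $C_n(R+|p|+|q|)^{-n}$ for every $n$, while $\int|\hat F|\leq CR\|f\|$.
\end{proof}

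\section{Sampling Theorems in the Plane}\label{sec:plane}
The projections of $B_\kappa$ to the axes have length $2\kappa$. Nevertheless, it is enough to sample in each variable for intervals slightly longer than $\kappa$. The reason is that the spectrum can be recovered from the outside inwards, each cell being disturbed only by cells that are already known.

\begin{proposition}[Bow-tie inequality]\label{prop:bowtie}
Let $\kappa>0$ and $\delta=\kappa/m$ with an integer $m\geq2$. Let $\Lambda_0,\Lambda_1\subset\R$ be uniformly discrete sets of sampling for intervals of length $\kappa+2\delta$. Then $\Lambda=\Lambda_0\times\Lambda_1$ is a set of sampling for $\PW(\Sigma_{\kappa,\delta})$. Its constant depends only on $\kappa$, $m$, and the separations and sampling constants of $\Lambda_0,\Lambda_1$.
\end{proposition}

\begin{proof}
For $0\leq j<m$ let
\[
I_j=[j\delta,(j+1)\delta),\qquad I_j^-=[j\delta-\kappa-\delta,j\delta).
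\]
Let $E_i\colon\PW([-2\kappa,2\kappa])\to l^2(\Lambda_i)$ be the restriction map. On $\PW(I_j^-\cup I_j)$ it has a bounded left inverse, defined on all of $l^2(\Lambda_i)$. Let $L_{ij}$ be this left inverse followed by the orthogonal projection onto $\PW(I_j)$. Then $L_{ij}E_i$ is the identity on $\PW(I_j)$ and vanishes on $\PW(I_j^-)$.

Let $g\in\PW(\Sigma_{\kappa,\delta})$, and let $g_{jk}$ be its part with spectrum in $I_j\times I_k$. This part vanishes for $j+k\geq m$. For $j+k<m$, put $U=L_{0j}E_0\otimes L_{1k}E_1$. Then $Ug_{jk}=g_{jk}$ and $\|Ug\|\leq C\|g\|_{l^2(\Lambda)}$. Moreover, $U$ annihilates the part of $g$ with $p\in I_j^-$ or $q\in I_k^-$.

Consider the remaining frequencies. If $p$ lies below $I_j^-$ and $q$ above $I_k^-$, then $p<-\delta$ and $q\geq0$, so $(p,q)\notin\Sigma_{\kappa,\delta}$. The same holds with the roles exchanged. If both lie below, then $p+q<(j+k)\delta-2\kappa<-\kappa$, which is again impossible in $\Sigma_{\kappa,\delta}$. Only $p\geq j\delta$, $q\geq k\delta$ is left. Therefore
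\[
\|g_{jk}\|\leq C\|g\|_{l^2(\Lambda)}+C\sum_{j'+k'>j+k}\|g_{j'k'}\|.
\]

Downward induction on $j+k$ bounds the part of $g$ in the first quadrant by $C\|g\|_{l^2(\Lambda)}$. Complex conjugation gives the same for the third quadrant. The rest of $g$ then has samples of norm at most $C\|g\|_{l^2(\Lambda)}$. Its spectrum lies in $[-\delta,\delta]^2$, so the one-dimensional inequalities, applied in each variable, complete the proof.
\end{proof}

\begin{thm}[Sampling theorem for a strip]\label{thm:strip}
Let $\Lambda_0,\Lambda_1\subset\R$ be uniformly discrete, let $\Lambda=\Lambda_0\times\Lambda_1$, and let $X_\Lambda\colon\HH_R\to l^2(\Lambda)$ be the sampled transform.
\begin{enumerate}[(i)]
\item Suppose that $D_{int}(\Lambda_0)>R/2\pi$. Then $X_\Lambda$ is injective if and only if $D_{bm}(\Lambda_1)\geq R/2\pi$.
\item For $X_\Lambda$ to be continuously invertible on its range, it is sufficient that $D^-(\Lambda_i)>R/2\pi$ for $i=0,1$, and necessary that $D^-(\Lambda_i)\geq R/2\pi$ for $i=0,1$.
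\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:range} we may work in $\PW(B_R)$. This space contains every product $g_0(u)g_1(v)$ in which one factor has spectrum in $[0,\epsilon]$ and the other in $[0,R-\epsilon]$. Both necessity statements thus follow from Theorem~\ref{thm:density}. Sufficiency in (ii) follows from Theorem~\ref{thm:density}(iii) and Proposition~\ref{prop:bowtie}, with $\kappa=R$ and $m$ large.

For sufficiency in (i), take a measure $\nu$ on $\Lambda_0$ as in Theorem~\ref{thm:density}(ii), and put $k(p)=\int e^{ipu}d\nu(u)$. A nonzero discrete measure has no spectral gap of infinite length, by the theorem of F.~and M.~Riesz. After a modulation, we may thus assume that $(-c,c)$ is a maximal open interval on which $k$ vanishes, and that $2c>R$.

Let $g=\iint\phi(p,q)e^{i(pu+qv)}dp\,dq$ in $\PW(B_R)$ vanish on $\Lambda$. For $|r|<c$, the function
\[
\int g(u,v)e^{-iru}d\nu(u)=\iint\phi(p,q)k(p-r)e^{iqv}dp\,dq
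\]
vanishes for $v\in\Lambda_1$. In the first quadrant only $p\geq r+c$ contributes, and there $0<q\leq R-c-r$. In the third quadrant only $-(R-c+r)\leq q<0$ contributes. So the spectrum of this function lies in an interval of length
\[
(R-c-r)_++(R-c+r)_+<R.
\]
By Theorem~\ref{thm:density}(i) the function is zero, and so is its part with $q>0$.

Put $\phi_v(p)=\int_{q>0}\phi(p,q)e^{iqv}dq$. We have shown that
\[
\int_y^R\phi_v(p)\,k(c+p-y)\,dp=0,\qquad 0<y<R.
\]
By maximality, $k$ does not vanish identically on any interval $(c,c+\epsilon)$. Titchmarsh's convolution theorem~\cite[Thm.~4.3.3]{Hormander} gives $\phi_v=0$ for every $v$. Hence $\phi=0$ in the first quadrant, and by symmetry in the third.
\end{proof}

Since $B_R$ has area $R^2$, no set of sampling for $\PW(B_R)$ has density below $(R/2\pi)^2$~\cite{Landau}. Irregular product grids thus come arbitrarily close to the best density for any set of lines.

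The interior density in (i) cannot be replaced by the exterior one. For $R/2\pi<c<R/\pi$, let $\Lambda_0$ and $\Lambda_1$ be the positive and the negative part of $c^{-1}\Z$, so that both have $D_{bm}=c$. Some nonzero $\Phi\in\PW([-R,R])$ vanishes on $c^{-1}\Z$. The function $f(x,t)=\Phi'(x)$ has the data $(\Phi(u)-\Phi(v))/(u-v)$, which vanish on $\Lambda$.

We now return to a bounded domain. For a family $A_R\subset\partial\Omega$, put $\Lambda_R=R\gamma^{-1}(A_R)\subset\R$. We call the family \textit{uniformly discrete} if the sets $\Lambda_R$ have a common separation, and define
\[
D^-(A)=\liminf_{T\to\infty}\,\liminf_{R\to\infty}\,\inf_x\frac{|\Lambda_R\cap[x,x+T]|}{T}.
\]
The value $1/2\pi$ corresponds to one sensor per wavelength.

\begin{thm}[Sampling theorem for convex curves]\label{thm:plane}
Let $\Omega\subset\R^2$ be bounded, convex and smooth, and let $(A_R)$ be a uniformly discrete family on $\partial\Omega$. For $(A_R)$ to be stable on every compact $K\subset\Omega$,
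\begin{enumerate}[(i)]
\item it is sufficient that $D^-(A)>1/2\pi$,
\item it is necessary that $D^-(A)\geq1/2\pi$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose $1<\kappa\leq2$ and $\delta=\kappa/m$ with $\kappa+2\delta<2\pi D^-(A)$. By Theorem~\ref{thm:density}(iii), Proposition~\ref{prop:bowtie} applies to $\Lambda=\Lambda_R\times(-\Lambda_R)$, with one constant for all large $R$.

Take $g$ as in Proposition~\ref{prop:spectrum}, with $\chi=1$ on a period square. By the Sobolev inequality, the samples on $\Lambda/R$ of the part of $g$ with spectrum outside $R\Sigma_{\kappa,\delta}$ are negligible in $l^2$. We rescale the other part and apply Proposition~\ref{prop:bowtie}. Since $|A_R|\leq CR$, we get, up to negligible terms,
\[
\|g\|\leq CR^{-1}\|g\|_{l^2(\Lambda/R)}\leq C\|X(\psi F)\|_{A_R}.
\]
By \eqref{eq:complete}, and again up to negligible terms, $\|g\|\geq c\|F\|_*\geq cR^{-1/2}\|F\|$. This proves~\eqref{eq:goal}.

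(ii) Fix $0<\epsilon<1/8$ and let $I=(\epsilon,1-3\epsilon)$. Let $\Lambda$ be a local limit of sets $\Lambda_{R_n}-R_nu_n$ with $R_n\to\infty$. We claim that $\Lambda$ is a set of sampling for $\PW(I)$, with a constant independent of the sequences $R_n$ and $u_n$. Every such sequence of sets has a locally convergent subsequence. The claim and Theorem~\ref{thm:density}(iv) therefore give $D^-(A)\geq(1-4\epsilon)/2\pi$, which suffices.

Let the inner normal at $\gamma(u_n)$ leave $\Omega$ at $\gamma(v_n)$, after a length $l_n$. Use the coordinates
\[
(x,t)\mapsto(1-t)\gamma(u_n)+t\gamma(v_n)+x\gamma'(u_n).
\]
By compactness, $l_n$ and the modulus of $c_n=\gamma'(u_n)\cdot\gamma'(v_n)$ are bounded away from zero.

Fix $\phi_1\neq0$ with $\hat\phi_1\in C_c^\infty((\epsilon,2\epsilon))$, and let $\hat\phi\in C_c^\infty(I)$. By \eqref{eq:slice}, $\phi(u)\phi_1(v)$ is the transform of a Schwartz function $G$ on the strip, with $\tilde G$ supported in $[2\epsilon,1-\epsilon]\times[\epsilon,1-\epsilon]$ and $\|G\|\geq c\|\phi\|$. Put $f_n=\psi_0(x)G(R_nx,t)$, where $\psi_0$ is a cutoff equal to one near zero. If its support is small enough, all $f_n$ are supported in a compact set $K\subset\Omega$ that depends only on $\epsilon$.

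We have $\varepsilon_{R_n}(f_n)=O(R_n^{-\infty})$ and $\|f_n\|\geq cR_n^{-1/2}\|\phi\|$ for large $n$. Also $|A_{R_n}|\geq cR_n$ by Proposition~\ref{prop:count}. Hence \eqref{eq:stable} gives
\begin{equation}\label{eq:test}
\|\phi\|^2\leq C\limsup_{n}\sum_{a,b\in A_{R_n}}|Xf_n(a,b)|^2.
\end{equation}

The cutoff $\psi_0$ changes each line integral by $O(R_n^{-\infty})$. The integral of $G(R_nx,t)$ vanishes on the lines $t=\mathrm{const}$. On the line $x=(1-t)\alpha+t\beta$ it equals
\[
\sqrt{l_n^2+(\alpha-\beta)^2}\;\phi(R_n\alpha)\,\phi_1(R_n\beta).
\]
There are $O(R_n^2)$ chords, so only those with $|\alpha|,|\beta|\leq R_n^{-3/4}$ contribute to the limit in~\eqref{eq:test}. By transversality, their endpoints are $\gamma(u_n+u)$ and $\gamma(v_n+v)$ with $u,v=O(R_n^{-3/4})$, and
\[
R_n\alpha=R_nu+O(R_n^{-1/2}),\quad R_n\beta=c_nR_nv+O(R_n^{-1/2}).
\]
By uniform discreteness, the sum of $|\phi_1(R_n\beta)|^2$ over $v$ is bounded. Dominated convergence now bounds the right side of~\eqref{eq:test} by $C\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2$, with $C$ independent of $\phi$ and of the sequences. The functions $\phi$ are dense in $\PW(I)$, which proves the claim.
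\end{proof}

\section{Sampling Theorem in Higher Dimensions}\label{sec:space}
Let $d\geq3$ and $\kappa=2$. We use two kinds of sensors. Random ones control the frequencies below $R^{3/4}$, and finitely many explicit arrays control those above.

\begin{proposition}[Random sensors]\label{prop:random}
Let $R^{d/2}\leq N\leq R^{d/2}\log R$, and let $A$ consist of $2N$ independent points with distribution $\sigma$. With probability tending to one as $R\to\infty$,
\[
\|F\|_*^2\leq C\|X(\psi F)\|_A^2+C\,\frac{R^{d-1}\log R}{N^2}\,\|F\|^2
\]
holds, up to negligible terms, for all smooth $f$ supported in $K$.
\end{proposition}

\begin{proof}
Let $Q$ be an open cube containing $\overline\Omega$. Periodizing $F$ changes it only negligibly on $Q$. By \eqref{eq:complete}, it is thus enough to prove the inequality with $\|X(\psi F)\|_{L^2(\sigma\otimes\sigma)}^2$ on the left, for $F$ in the space of trigonometric polynomials on $Q$ with frequencies $|\xi|\leq2R$. This space has dimension $O(R^d)$, and we give it the norm of $L^2(Q)$.

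For fixed $a\in\partial\Omega$, the map $(b,t)\mapsto x=(1-t)a+tb$ is injective over $\Omega$. Its Jacobian is $t^{d-1}(b-a)\cdot n(b)$, where $n$ is the outer normal. Over $\supp\psi$, both $t$ and $(b-a)\cdot n(b)\geq\dist(x,\partial\Omega)$ are bounded below. Hence
\begin{equation}\label{eq:fan}
\int|X\phi(a,b)|^2d\sigma(b)\leq C\|\phi\|^2
\end{equation}
for all $\phi$ supported in $\supp\psi$, and likewise with $a$ and $b$ exchanged.

First draw $b_1,\dots,b_N$. By \eqref{eq:fan}, Theorem~\ref{thm:chernoff} applies with $L=C$ to the forms $\int|X(\psi F)(a,b_j)|^2d\sigma(a)$. Take $\tau=16(d+1)LN^{-1}\log R$. With probability tending to one, the forms
\[
q_a(F)=\frac1N\sum_j|X(\psi F)(a,b_j)|^2
\]
then satisfy
\[
\int q_a(F)\,d\sigma(a)\geq\tfrac12\|X(\psi F)\|_{L^2(\sigma\otimes\sigma)}^2-\frac{C\log R}{N}\|F\|^2.
\]

The probability that five of the $b_j$ lie in a ball of radius $1/R$ is at most $CN^5R^{4(1-d)}$, which tends to zero for $d\geq3$. Outside this event, the Sobolev inequality at scale $1/R$ gives
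\[
\sum_j|g(b_j)|^2\leq CR^{d-1}\sum_{i=0}^{d}R^{-2i}\|\nabla^ig\|_{L^2(\sigma)}^2
\]
for smooth $g$ on $\partial\Omega$. Take $g=X(\psi F)(a,\cdot)$ and differentiate under the integral. By \eqref{eq:fan} and Bernstein's inequality, $\|\nabla^ig\|\leq CR^i\|F\|$. So $q_a(F)\leq CR^{d-1}N^{-1}\|F\|^2$ for every $a$.

Now keep the $b_j$ fixed and draw $a_1,\dots,a_N$. Apply Theorem~\ref{thm:chernoff} to the forms $q_{a_i}$, with $L=CR^{d-1}/N$ and the same formula for $\tau$. Their average is at most $4\|X(\psi F)\|_A^2$. Since $N\leq R^{d-1}$, the error from the second step dominates that from the first, and the inequality follows.
\end{proof}

The explicit arrays are suggested by~\eqref{eq:back}. A weight on lines acts only through its integrals over \textit{pencils}, the families of lines through a point $x$ orthogonal to a vector $\xi$. We place widely spaced rows of sensors on one side of $\Omega$ and a narrow, densely filled band on the other. While one end of a line in a pencil crosses the band, the other end crosses many rows, so the gaps between the rows average out.

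Fix $x_0\in K$ and a unit vector $\xi_0$. Let $\ell_0$ be an oriented line through $x_0$ with direction $\theta_0\perp\xi_0$, entering $\Omega$ at $a_0$ and leaving it at $b_0$. The hyperplane $\Pi=x_0+\xi_0^\perp$ is transversal to $\partial\Omega$. Choose boundary coordinates $(u,y)$ and $(v,z)$ in bounded subsets of $\R\times\R^{d-2}$, centered at $a_0$ and $b_0$, in which $\Pi$ is given by $u=0$ and $v=0$. Together they parametrize the lines near $\ell_0$, and $d\ell=J\,du\,dy\,dv\,dz$ with $J>0$ smooth.

For $x\in\ell_0\cap\Omega$, the lines in $\Pi$ through $x$ are smoothly parametrized by either endpoint. Near $\ell_0$ they are thus parametrized by $y$, and also by $z$. By compactness and the implicit function theorem, this remains true for the part of the pencil of $(x,\xi)$ with directions near $\theta_0$. Here $x$ ranges over a neighborhood $U$ of $\ell_0\cap\supp\psi$, and $\xi$ over a closed convex conic neighborhood $V$ of $\xi_0$. On this pencil, for small $z$,
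\[
y=\Psi(x,\xi,z),\qquad\det\partial_z\Psi\neq0.
\]

Choose a smooth function $\chi\geq0$ on lines with $\chi(\ell_0)>0$. We take its support so close to $\ell_0$ that its lines stay within these coordinates and directions, and meet $\supp\psi$ only inside $U$. On the pencil, write
\[
2\pi\psi(x)\chi\,d\theta=\beta(x,\xi,z)\,dz.
\]
Both $\Psi$ and $\beta$ are smooth and homogeneous of degree zero in $\xi$. Moreover, $\beta\geq0$, $\beta(x_0,\xi_0,0)>0$, and $\beta$ vanishes for $x$ outside a compact subset of $U$.

Let $\rho=R^{-1/2}$ and $h=c_0/R$, where $c_0>0$ is a small constant depending on the coordinates. For $M\geq1$, the \textit{nested array} at $(x_0,\xi_0)$ consists of the points in the two charts with
\begin{equation}\label{eq:array}
\begin{aligned}
&(u,y)\in h\Z\times\rho\Z^{d-2},\\
&(v,z)\in h\Z^{d-1},\quad|z|\leq M\rho.
\end{aligned}
\end{equation}
It has $O(M^{d-2}R^{d/2})$ points. Take a smooth $w\geq0$ supported in the unit ball of $\R^{d-2}$, with $\int w=1$, and put $W(z)=(M\rho)^{2-d}w(z/(M\rho))$. Summing over the lines that join the two parts of the array, we define the nonnegative Hermitian form
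\[
S(G,H)=h^d\rho^{d-2}\sum\chi JW\,P(\psi G)\,\overline{P(\psi H)}.
\]
For $k\in\Z^{d-2}$ and $\xi\in V$, let
\[
s_k(x,\xi)=\int e^{2\pi ik\cdot\Psi(x,\xi,z)/\rho}\,\beta(x,\xi,z)\,W(z)\,dz.
\]

\begin{proposition}[Nested arrays]\label{prop:nested}
Let $g$, $|D|g$ and $H$ be filtered versions of $f$, and let $g$ have spectrum in $V\cap\{|\xi|\geq R^{3/4}\}$. For $R\geq R_0(M)$ we have $\|\Op(s_0)g\|\leq C\|g\|$ and, up to negligible terms,
\[
\big|S(|D|g,H)-\langle\Op(s_0)g,H\rangle\big|\leq\frac CM\|g\|\,\|H\|.
\]
The constant $C$ does not depend on $M$ or $R$.
\end{proposition}

\begin{proof}
Put $G=|D|g$ and $\Phi=\chi JW\,P(\psi G)\overline{P(\psi H)}$. By Poisson summation, $S(G,H)$ is the sum of $\hat\Phi(\omega)$ over the lattice dual to the one in~\eqref{eq:array}.

Insert the Fourier integrals of $G$ and $H$ into $\Phi$. This writes $\Phi$ as a superposition of oscillating functions of $(u,y,v,z)$. Their phases have gradients at most $C_0R$, and all higher derivatives are $O(R)$. Each derivative of their amplitudes costs at most a factor $C\rho^{-1}$. Choose $c_0$ so that $2\pi/h\geq2C_0R$. For $|\omega|\geq2\pi/h$, each integration by parts then gains a factor $C(\rho|\omega|)^{-1}\leq C|\omega|^{-1/2}$, and these terms have a negligible sum.

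The remaining dual points correspond to the weights
\[
m_k=e^{2\pi ik\cdot y/\rho}\chi W,\qquad|k|<\rho/h.
\]
In these terms we replace $\psi G$ by $G$, at a negligible cost, and apply~\eqref{eq:back}. Since $\psi\bar m_k=s_k$ for $\xi\in V$, we obtain, up to negligible terms,
\begin{equation}\label{eq:poisson}
S(G,H)=\sum_{|k|<\rho/h}\langle\Op(s_k)g,H\rangle.
\end{equation}

Next, write $s_k=e^{2\pi ik\cdot\Psi(x,\xi,0)/\rho}\alpha_k$, where
\begin{align*}
\alpha_k(x,\xi)&=\int e^{2\pi iMk\cdot\tilde\Psi}\,\beta(x,\xi,M\rho z)\,w(z)\,dz,\\
\tilde\Psi&=\frac{\Psi(x,\xi,M\rho z)-\Psi(x,\xi,0)}{M\rho}.
\end{align*}
If $M\rho$ is small, all derivatives of $\tilde\Psi$ in $x$ and $z$ are bounded independently of $M$ and $R$, and $|\nabla_z(k\cdot\tilde\Psi)|\geq c|k|$. Integration by parts in $z$ gives, for every $n$,
\begin{equation}\label{eq:decay}
\mu_k:=\sup_{\xi\in V}\|\alpha_k(\cdot,\xi)\|_{C^{d+1}}\leq C_n(1+M|k|)^{-n}.
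\end{equation}

Let $T_k$ be $\Op(s_k)$, restricted to functions with spectrum in $V\cap\{R^{3/4}\leq|\xi|\leq2R\}$. Suppose first that $|k|\leq R^{1/8}$. On the Fourier side, the kernel of $T_k^*T_k$ is a constant multiple of
\[
\int e^{i(x\cdot(\xi-\xi')+r(x))}\,\alpha_k(x,\xi)\,\overline{\alpha_k(x,\xi')}\,dx,
\]
with $r(x)=2\pi\rho^{-1}k\cdot(\Psi(x,\xi,0)-\Psi(x,\xi',0))$. By homogeneity, every derivative of $r$ is bounded by
\[
CR^{1/2}R^{1/8}R^{-3/4}|\xi-\xi'|=CR^{-1/8}|\xi-\xi'|.
\]
So the phase has gradient at least $|\xi-\xi'|/2$ for large $R$. Integrating by parts $d+1$ times bounds the kernel by $C\mu_k^2(1+|\xi-\xi'|)^{-d-1}$. Schur's test gives $\|T_k\|\leq C\mu_k$, which includes the claim for $k=0$.

For $|k|>R^{1/8}$, the Hilbert--Schmidt norm gives $\|T_k\|\leq CR^{d/2}\mu_k\leq C|k|^{4d}\mu_k$. By~\eqref{eq:decay}, $\sum_{k\neq0}\|T_k\|\leq C/M$, and \eqref{eq:poisson} completes the proof.
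\end{proof}

No directional restriction is imposed on $H$ in this proposition. This is what allows us to combine arrays for different directions.

\begin{thm}[Optimal number of sensors]\label{thm:main}
Let $d\geq2$, let $\Omega\subset\R^d$ be bounded, convex and smooth, and let $K\subset\Omega$ be compact with nonempty interior. There are constants $c,C>0$ with the following properties.
\begin{enumerate}[(i)]
\item Every family that is stable on $K$ has $|A_R|\geq cR^{d/2}$ for large $R$.
\item Some family with $|A_R|\leq CR^{d/2}$ is stable on $K$.
\item If $d\geq3$, a set of $2\lceil CR^{d/2}\sqrt{\log R}\rceil$ independent, uniformly distributed points on $\partial\Omega$ satisfies \eqref{eq:stable} for all smooth $f$ supported in $K$, with probability tending to one.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Proposition~\ref{prop:count}. For (iii), use $\|F\|_*^2\geq cR^{-1}\|F\|^2$ in Proposition~\ref{prop:random}. If the constant in the number of points is large, the last term there can be absorbed, and \eqref{eq:goal} follows. For $d=2$, part (ii) follows from Theorem~\ref{thm:plane} with equispaced sensors. It remains to prove (ii) for $d\geq3$.

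For each $(x_0,\xi_0)\in K\times S^{d-1}$, choose a smooth function $e(\xi)\geq0$ that is homogeneous of degree zero, supported in $V$, and positive at $\xi_0$. Finitely many of the open sets $\{\beta(x,\xi,0)e(\xi)>0\}$ cover $K\times S^{d-1}$. We index the corresponding objects by $j$. There are then a constant $c>0$ and a smooth cutoff $\psi_1\geq0$, equal to one near $K$, such that
\begin{equation}\label{eq:elliptic}
\sum_js_0^{(j)}(x,\xi)\,e_j(\xi)\geq c\,\psi_1(x)
\end{equation}
whenever $M\rho$ is small. None of these choices depends on $M$.

Let $A_R$ be the union of these nested arrays and one set satisfying Proposition~\ref{prop:random} with $N=\lceil R^{d/2}\rceil$. Then $|A_R|\leq C_MR^{d/2}$, where $C_M$ denotes constants that may depend on $M$. Put $\Delta=\|X(\psi F)\|_{A_R}$. We omit negligible terms from now on. The weights in $S_j$ are $O(R^{-d})$, so
\begin{equation}\label{eq:data}
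S_j(F,F)\leq C_M\Delta^2.
\end{equation}
Proposition~\ref{prop:random} gives
\begin{equation}\label{eq:low}
\|F\|_*^2\leq C_M\Delta^2+C\,\frac{\log R}{R}\,\|F\|^2.
\end{equation}

Let $\eta(\xi)=1-\zeta(R^{-3/4}\xi)$, $g_j=e_j(D)\eta(D)F$ and $G_j=|D|g_j$. Both $g_j$ and $G_j$ are filtered versions of $f$. Proposition~\ref{prop:nested} with $H=G_j$ gives $S_j(G_j,G_j)\leq CR\|F\|^2$. By \eqref{eq:data} and the Cauchy--Schwarz inequality,
\[
|S_j(G_j,F)|\leq C_MR^{1/2}\Delta\|F\|.
\]
Now apply Proposition~\ref{prop:nested} with $H=F$ and sum over $j$. With $s=\eta\sum_js_0^{(j)}e_j$, this yields
\[
|\langle\Op(s)F,F\rangle|\leq C_MR^{1/2}\Delta\|F\|+CM^{-1}\|F\|^2.
\]

By \eqref{eq:elliptic}, the symbol $s-c\psi_1\eta$ is nonnegative. It is bounded in the class $S^0_{1,0}$, uniformly in $M$ and $R\geq R_0(M)$. For such a symbol, the sharp G{\aa}rding inequality~\cite[Thm.~18.1.14]{Hormander} bounds the real part of the associated quadratic form below by $-C\|F\|_{H^{-1/2}}^2$, hence by $-C\|F\|_*^2$. Since $\psi_1F-F$ is negligible and $1-\eta(\xi)\leq2R^{3/4}/|\xi|$, we get
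\[
\re\langle\Op(s)F,F\rangle\geq c\|F\|^2-CR^{3/4}\|F\|_*^2.
\]

The last two inequalities and \eqref{eq:low} combine to
\begin{align*}
c\|F\|^2\leq{}&C_MR^{1/2}\Delta\|F\|+C_MR^{3/4}\Delta^2\\
&+C\big(M^{-1}+R^{-1/4}\log R\big)\|F\|^2,
\end{align*}
where $c$ and $C$ do not depend on $M$. Fix $M\geq1$ with $C/M\leq c/4$. For large $R$ the last term can be absorbed, and $\|F\|\leq C_MR^{1/2}\Delta$ follows. This is~\eqref{eq:goal}.
\end{proof}

\section{Conclusion}
For smooth convex scanners and objects supported away from the boundary, the order of the number of sensors is dictated by counting alone. In three dimensions, the arrays~\eqref{eq:array} consist of about $R^{1/2}$ widely spaced rows and about $R^{1/2}$ adjacent rows, each with about $R$ sensors. In the plane, the efficiency of interlaced sampling does not depend on a lattice and holds for all uniformly discrete sensors above the critical density.

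We have not determined the best constant in Theorem~\ref{thm:main} for $d\geq3$, and the sensors for the low frequencies are selected at random rather than given explicitly. It also remains open whether purely random sensors need the factor $\sqrt{\log R}$.

\begin{thebibliography}{99}
\bibitem{WD} T.~Wiese and L.~Demaret, ``Irregular sampling of the Radon transform of bandlimited functions,'' arXiv:1307.1151, 2013.
\bibitem{Rattey} P.~A. Rattey and A.~G. Lindgren, ``Sampling the 2-D Radon transform,'' \emph{IEEE Trans. Acoust. Speech Signal Process.}, vol.~29, 1981.
\bibitem{Natterer86} F.~Natterer, \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem{Natterer93} F.~Natterer, ``Sampling in fan beam tomography,'' \emph{SIAM J. Appl. Math.}, vol.~53, 1993.
\bibitem{Faridani} A.~Faridani, ``Fan-beam tomography and sampling theory,'' \emph{Proc. Sympos. Appl. Math.}, vol.~63, 2006.
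\bibitem{Bendory} T.~Bendory and A.~Feuer, ``Sparse sampling in helical cone-beam CT perfect reconstruction algorithms,'' arXiv:1412.3280, 2014.
\bibitem{Stefanov} P.~Stefanov, ``Semiclassical sampling and discretization of certain linear inverse problems,'' \emph{SIAM J. Math. Anal.}, vol.~52, 2020.
\bibitem{Monard} F.~Monard and P.~Stefanov, ``Sampling the X-ray transform on simple surfaces,'' \emph{SIAM J. Math. Anal.}, vol.~55, 2023.
\bibitem{Grinberg} E.~Grinberg and I.~Pesenson, ``Irregular sampling and the Radon transform,'' \emph{Contemp. Math.}, vol.~251, 2000.
\bibitem{Assylbekov} Y.~M. Assylbekov, ``Inverting the geodesic ray transform with finite measurements: stability and reconstruction,'' arXiv:2609.40015, 2026.
\bibitem{Marr} R.~B. Marr, ``On the reconstruction of a function on a circular domain from a sampling of its line integrals,'' \emph{J. Math. Anal. Appl.}, vol.~45, 1974.
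\bibitem{Hakopian} H.~Hakopian, ``Multivariate divided differences and multivariate interpolation of Lagrange and Hermite type,'' \emph{J. Approx. Theory}, vol.~34, 1982.
\bibitem{Phung} V.~M. Phung, ``On the convergence of Kergin and Hakopian interpolants at Leja sequences for the disk,'' arXiv:1201.0607, 2012.
\bibitem{Tuy} H.~K. Tuy, ``An inversion formula for cone-beam reconstruction,'' \emph{SIAM J. Appl. Math.}, vol.~43, 1983.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{Pal} P.~Pal and P.~P. Vaidyanathan, ``Nested arrays: a novel approach to array processing with enhanced degrees of freedom,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.
\bibitem{Bass} R.~F. Bass and K.~Gr\"ochenig, ``Relevant sampling of band-limited functions,'' \emph{Illinois J. Math.}, vol.~57, 2013.
\bibitem{Jaffard} S.~Jaffard, ``A density criterion for frames of complex exponentials,'' \emph{Michigan Math. J.}, vol.~38, 1991.
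\bibitem{BM} A.~Beurling and P.~Malliavin, ``On the closure of characters and the zeros of entire functions,'' \emph{Acta Math.}, vol.~118, 1967.
\bibitem{MP} M.~Mitkovski and A.~Poltoratski, ``P\'olya sequences, Toeplitz kernels and gap theorems,'' \emph{Adv. Math.}, vol.~224, 2010.
\bibitem{Landau} H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, 1967.
\bibitem{Romero} J.~L. Romero and I.~Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{Edholm} P.~R. Edholm and G.~T. Herman, ``Linograms in image reconstruction from projections,'' \emph{IEEE Trans. Med. Imaging}, vol.~6, 1987.
\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators}, vols.~I and~III. Springer, 1983 and 1985.
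\end{thebibliography}

\end{document}
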